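\documentclass{amsproc}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Remp}{R_{\mathrm{emp}}}
\newcommand{\vc}{\operatorname{vc}}

\begin{document}
\title[Strong Regularity and Optimal Transport]{Strong regularity of Moreau conjugacies and the complexity of optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B$ be the Moreau conjugacy of a continuous kernel on a product of compact spaces. Let $r(\delta)$ be the largest size of a square subsystem of $Bf=g$ that is uniquely solvable for every $g$ in some ball of diameter $\delta$. We show that this max-plus rank governs the Monge--Kantorovich problem with the same kernel. It gives two-sided bounds, with absolute constants, for the worst-case error of entropic regularisation, for the worst-case loss under a density constraint, and for the minimax risk of estimating the optimal value from samples. In particular, for every kernel, a single dimension gives both the coefficient of $\eps\log(1/\eps)$ in the entropic error and the exponent of the sample complexity. For a smooth kernel whose mixed Hessian has constant rank, this dimension is half the rank.
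\end{abstract}
\maketitle

\section{Introduction}
Two classical objects are attached to a continuous kernel $b:X\times Y\to\R$, where $X$ and $Y$ are compact metric spaces. The first is the \emph{Moreau conjugacy}
\begin{equation}\label{moreau}
Bf(x)=\max_{y\in Y}\,\bigl(b(x,y)-f(y)\bigr).
\end{equation}
The second is the value of the \emph{Monge--Kantorovich problem}
\begin{equation}\label{mk}
K(\mu,\nu)=\max_{\pi\in\Pi(\mu,\nu)}\int b\,d\pi ,
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings of the probability measures $\mu$ and $\nu$. The transport cost is thus $-b$.

Akian, Gaubert and Kolokoltsov~\cite{AGK05}, following Vorobyev~\cite{Vor67} and Zimmermann~\cite{Zim76}, characterised the unique solvability of $Bf=g$ by the minimality of a covering by subdifferentials. A square matrix is called \emph{strongly regular} if this equation has a unique solution for some $g$. By a theorem of Butkovi\v{c} and Hevery~\cite{BH85}, this happens exactly when the optimal assignment is unique. With~\eqref{mk} as a motivation, the authors of~\cite{AGK05} looked for infinite-dimensional analogues of this theorem, and obtained one for countable spaces~\cite{AGK09}. We show that a quantitative form of strong regularity determines the rates in three basic approximation problems for~\eqref{mk}.

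The first problem is to estimate $K(\mu,\nu)$ from $n$ samples of each measure. In $\R^q$, for $q$ large enough, the empirical measures give an error of order $n^{-1/q}$ for the distance cost~\cite{Dud69}, and at most of order $n^{-2/q}$ for smooth costs~\cite{CRL20,MNW24}. Hundrieser, Staudt and Munk~\cite{HSM24} showed that the smaller of the two dimensions can be used in such bounds. Minimax lower bounds were proved by Niles-Weed and Rigollet~\cite{NWR22} for Wasserstein distances, and by Manole and Niles-Weed~\cite{MNW24} for a class of translation-invariant costs.

The second problem is to bound the error made when~\eqref{mk} is penalised by $\eps$ times the relative entropy, as in Sinkhorn's algorithm. Upper bounds of order $\eps\log(1/\eps)$, with coefficients depending on the dimensions of the marginals and on the smoothness of $b$, are given in~\cite{GCB19,CPT23,EN24}. They are sharp for smooth nondegenerate kernels~\cite{CPT23,EN24}. For degenerate kernels, Nenna and Pegon~\cite{NP} proved a lower bound with a smaller coefficient.

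The third problem is to bound the loss when $\pi$ must have a bounded density with respect to $\mu\otimes\nu$. This is a capacity constraint in the sense of Korman and McCann~\cite{KM15}.

The upper bounds just quoted come from coverings or quantisations of $X$ or $Y$, and the lower bounds from the geometry of particular kernels. They do not identify the rates for a general $b$. We do this here. Let $r(\delta)$ be the largest size of a square subsystem of $Bf=g$ that is uniquely solvable for all $g$ in an open sup-norm ball of diameter $\delta$, and put
\begin{equation}\label{dim}
d=\limsup_{\delta\to0}\frac{\log r(\delta)}{\log(1/\delta)} .
\end{equation}
In the worst case over the marginals, the three errors behave as
\[
n^{-1/\max(2,d)},\qquad d\,\eps\log(1/\eps),\qquad m^{-1/\max(1,d)},
\]
where $m$ is the density bound. The precise statement is Theorem~\ref{main}. It follows from non-asymptotic upper and lower bounds whose constants do not depend on $X$, $Y$ or $b$ (Sections~\ref{sec-reg} and~\ref{sec-stat}). In particular, the entropic error determines the statistical exponent, and for no kernel can an estimator improve on the empirical measures by a power of $n$. The principle of~\cite{HSM24} becomes the equality of row rank and column rank.

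In Section~\ref{sec-ex} we compute $r$. For a distance cost it is the packing number. For a smooth kernel whose mixed Hessian has constant rank $\kappa$, it is of order $\delta^{-\kappa/2}$, whatever the dimensions of $X$ and $Y$. This improves the known upper bounds for degenerate kernels, and shows that the coefficient of Nenna and Pegon is sharp in this case.

Several ingredients have a history. The limit of $r(\delta)$ as $\delta\to0$ is the tropical rank of~\cite{DSS05}, and inner radii of max-plus cones are studied in~\cite{Ser07,AGQS23}. The leave-one-out argument of Lemma~\ref{loo} and the shattering argument of Lemma~\ref{shatter} are real-valued versions of arguments from learning theory, see~\cite{HSW90,HLW94}. The statistical upper bound uses entropy estimates of Mendelson, Rudelson and Vershynin~\cite{MV03,RV06}. The lower bound uses the moment matching method of~\cite{LNS99}. Niles-Weed and Rigollet~\cite{NWR22} applied this method to transport problems through a random placement of the masses. Here a choice of scale replaces the Euclidean geometry on which they rely.

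\section{Strong Regularity with a Margin}\label{sec-margin}
\subsection{Regular Families}
In~\eqref{moreau}, $f:Y\to\R\cup\{+\infty\}$ is lower semicontinuous and not identically $+\infty$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

\begin{definition}
Let $\delta>0$. A family of pairs $z_i=(x_i,y_i)\in X\times Y$, $1\le i\le k$, is \emph{$\delta$-regular} if there are $u,v\in\R^k$ such that
\begin{equation}\label{regular}
b(x_i,y_i)=u_i+v_i,\qquad b(x_i,y_j)\le u_i+v_j-\delta\quad\text{for } i\ne j .
\end{equation}
We denote by $r(\delta)$ the largest size of a $\delta$-regular family.
\end{definition}

A single pair is $\delta$-regular, and so is every subfamily of a $\delta$-regular family. The definition is symmetric in $X$ and $Y$. It is enough to have $b(x_i,y_i)\ge u_i+v_i$ in~\eqref{regular}, since $u_i$ can be increased. For $z=(x,y)$ and $\bar z=(\bar x,\bar y)$, put
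\[
\Delta(z,\bar z)=b(x,y)+b(\bar x,\bar y)-b(x,\bar y)-b(\bar x,y).
\]
A $\delta$-regular family satisfies
\begin{equation}\label{cross}
\Delta(z_i,z_j)\ge2\delta,\qquad |u_i-u_j|\le\max b-\min b\qquad (i\ne j).
\end{equation}
Hence the $x_i$ are distinct, the $y_i$ are distinct, and $r(\delta)$ is finite by uniform continuity.

The \emph{loss} of a permutation $\sigma$ of the indices is $\sum_i\bigl(b(x_i,y_i)-b(x_i,y_{\sigma(i)})\bigr)$. The \emph{mean loss} of a cycle of length $l\ge2$ is its loss divided by $l$. The following quantitative form of the theorem of Butkovi\v{c} and Hevery is elementary. It shows that $r$ is the function described in the introduction.

\begin{proposition}\label{bh}
For a family of $k\ge2$ pairs, consider the statements:
\begin{enumerate}
\item the family is $\delta$-regular;
\item every cycle has mean loss at least $\delta$;
\item there is $u\in\R^k$ such that the system $\max_j\bigl(b(x_i,y_j)-f_j\bigr)=g_i$, $1\le i\le k$, has a unique solution whenever $\|g-u\|_\infty<\delta/2$.
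\end{enumerate}
Then {\rm(1)} and {\rm(2)} are equivalent, and {\rm(3)} holds if, and only if, {\rm(1)} holds after a permutation of the $y_j$.
\end{proposition}
\begin{proof}
Write $b_{ij}=b(x_i,y_j)$. Summing~\eqref{regular} along a cycle gives (2). If (2) holds, the weights $b_{ii}-b_{ij}-\delta$, $i\neq j$, have no negative cycle. There is then a potential $v$ with $v_i-v_j\le b_{ii}-b_{ij}-\delta$, and $u_i=b_{ii}-v_i$ gives (1).

By~\cite[Corollary 4.8]{AGK05}, the system in (3) has a unique solution exactly when the $k$ sets $\operatorname{arg\,max}_i(b_{ij}-g_i)$ form a minimal covering of $\{1,\dots,k\}$, that is, when they are distinct singletons. These singletons are locally constant in $g$, hence constant on a ball of uniqueness. After a permutation, (3) therefore says that $b_{ij}-g_i<b_{jj}-g_j$ for all $i\ne j$ and all $g$ in the ball. This is~\eqref{regular} with $v_j=b_{jj}-u_j$.
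\end{proof}

It is convenient to invert $r$. Put $s_1=\max b-\min b$. For $k\ge2$, let $s_k$ be the maximum, over all families of $k$ pairs, of the smallest mean loss of a cycle. The sequence $(s_k)$ is nonincreasing and tends to $0$, we have $2s_2=\max\Delta$, and
\begin{equation}\label{inverse}
r(\delta)\ge k\iff s_k\ge\delta\qquad(0<\delta\le s_1).
\end{equation}

Most of our lower bounds use measures carried by a $\delta$-regular family. If $\mu$ has masses $\mu_i$ at the $x_i$, $\nu$ has masses $\nu_i$ at the $y_i$, and $\pi\in\Pi(\mu,\nu)$, then
\begin{equation}\label{basic}
\int b\,d\pi\le\sum_i\mu_iu_i+\sum_i\nu_iv_i-\delta\sum_{i\ne j}\pi_{ij}.
\end{equation}
If moreover $\mu_i=\nu_i$ for all $i$, then $K(\mu,\nu)=\sum_i\mu_i(u_i+v_i)$.

\subsection{Statement of the Main Result}
Let $H(\pi)$ be the relative entropy of $\pi\in\Pi(\mu,\nu)$ with respect to $\mu\otimes\nu$. For $\eps>0$ and integers $m\ge1$, put
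\[
K_\eps(\mu,\nu)=\max_{\pi\in\Pi(\mu,\nu)}\Bigl(\int b\,d\pi-\eps H(\pi)\Bigr),\qquad
K^{m}(\mu,\nu)=\max_{\substack{\pi\in\Pi(\mu,\nu)\\ \pi\le m\,\mu\otimes\nu}}\int b\,d\pi .
\]
The corresponding worst-case errors are
\[
G(\eps)=\sup_{\mu,\nu}\,(K-K_\eps)(\mu,\nu),\qquad L(m)=\sup_{\mu,\nu}\,(K-K^m)(\mu,\nu).
\]
Given $n$ samples of $\mu$ and $n$ samples of $\nu$, all independent, with empirical measures $\hat\mu_n$ and $\hat\nu_n$, put
\[
\Remp(n)=\sup_{\mu,\nu}\E\,|K(\hat\mu_n,\hat\nu_n)-K(\mu,\nu)|,\qquad
R(n)=\inf_{\hat K}\sup_{\mu,\nu}\E\,|\hat K-K(\mu,\nu)| .
\]
The infimum is over all measurable functions $\hat K$ of the samples.

\begin{theorem}\label{main}
Let $b$ be a continuous kernel that is not the sum of a function of $x$ and a function of $y$. Let $d\in[0,\infty]$ be given by~\eqref{dim}. Then
\begin{gather*}
\limsup_{\eps\to0}\frac{G(\eps)}{\eps\log(1/\eps)}=d,\qquad
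\limsup_{m\to\infty}\frac{\log L(m)}{\log m}=-\frac1{\max(1,d)},\\
\limsup_{n\to\infty}\frac{\log R(n)}{\log n}=\limsup_{n\to\infty}\frac{\log \Remp(n)}{\log n}=-\frac1{\max(2,d)} .
\end{gather*}
\end{theorem}
This is deduced in Section~\ref{sec-mainproof} from Theorems~\ref{entropic}, \ref{capacity} and~\ref{stat}.

\section{Regularised Transport Problems}\label{sec-reg}
\subsection{Statement of the Regularisation Results}
\begin{theorem}\label{entropic}
For all $\eps,\delta>0$,
\[
\min\bigl(\delta,\eps\log r(\delta)\bigr)-\eps\log2\;\le\;G(\eps)\;\le\;\delta+\eps\log r(\delta)+4\eps .
\]
Consequently, $\varphi(\eps)=\inf_{\delta>0}\bigl(\delta+\eps\log r(\delta)\bigr)$ satisfies
\[
\tfrac12\varphi(\eps)-\eps\log 2\le G(\eps)\le\varphi(\eps)+4\eps .
\]
\end{theorem}

\begin{theorem}\label{capacity}
For all $m\ge1$,
\[
\frac1{8m}\max_{2\le k\le m+1}k\,s_k\;\le\;L(m)\;\le\;\frac3{m+1}\sum_{k=2}^{m+1}s_k .
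\]
\end{theorem}
The two sides differ by a factor of at most $24\log(m+1)$. They differ by a bounded factor when $s_k\asymp k^{-1/d}$ with $d\ne1$.

\subsection{Proofs of the Regularisation Results}
The first lemma says that, in a random subsystem, few unknowns are essential with margin $\delta$.

\begin{lemma}\label{loo}
Let $(x_i,y_i)$, $1\le i\le m$, be independent with a common law on $X\times Y$, and let $f:Y\to\R$ be continuous. Then
\[
\PP\Bigl(b(x_1,y_1)-f(y_1)\ge\delta+b(x_1,y_j)-f(y_j)\text{ for all }j\neq1\Bigr)\le\frac{r(\delta)}m .
\]
\end{lemma}
\begin{proof}
Let $I$ be the set of indices $i$ for which the event holds with $i$ in place of $1$. The pairs indexed by $I$ satisfy~\eqref{regular} with $v_j=f(y_j)$ and $u_i=b(x_i,y_i)-f(y_i)$. So $|I|\le r(\delta)$. By symmetry, the probability equals $\E|I|/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{entropic}]
Fix $\mu$ and $\nu$, and let $\pi$ be optimal in~\eqref{mk}. The duality theorem for entropic transport (see~\cite{Nut21}) states that
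\[
K_\eps(\mu,\nu)=\inf_{f\in C(Y)}\Bigl(\int B_\eps f\,d\mu+\int f\,d\nu\Bigr),
\]
where
\[
B_\eps f(x)=\eps\log\int e^{(b(x,y)-f(y))/\eps}\,d\nu(y).
\]
It therefore suffices to bound $\int h\,d\pi$, where $h(x,y)=b(x,y)-f(y)-B_\eps f(x)$ and $f\in C(Y)$ is arbitrary.

For every $x$ we have $\int e^{h(x,\cdot)/\eps}d\nu=1$, so $\nu(h(x,\cdot)\ge t)\le e^{-t/\eps}$. Draw $m$ independent pairs from $\pi$. If $h(x_1,y_1)\ge t+\delta$, then either the event of Lemma~\ref{loo} occurs, or $h(x_1,y_j)\ge t$ for some $j\ne1$. For $j\ne1$, the point $y_j$ has law $\nu$ and is independent of $x_1$. Writing $r=r(\delta)$, we get
\[
\pi(h\ge t+\delta)\le\frac rm+(m-1)e^{-t/\eps}.
\]
For $m=\lceil (re^{t/\eps})^{1/2}\rceil$, the right-hand side is at most $2(re^{-t/\eps})^{1/2}$. Thus
\[
\pi\bigl(h\ge\delta+\eps\log(4r)+\tau\bigr)\le e^{-\tau/(2\eps)}\qquad(\tau\ge0).
\]
Integrating in $\tau$ gives $\int h\,d\pi\le\delta+\eps\log(4r)+2\eps$, which proves the upper bound.

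For the lower bound, take $\mu$ and $\nu$ uniform on a $\delta$-regular family of size $r$, and put $h_{ij}=b(x_i,y_j)-u_i-v_j$. For every coupling $\pi$, Gibbs' inequality gives
\begin{align*}
\int b\,d\pi-\eps H(\pi)-K(\mu,\nu)&=\sum_{i,j}h_{ij}\pi_{ij}-\eps H(\pi)\\
&\le\eps\log\Bigl(\frac1{r^2}\sum_{i,j}e^{h_{ij}/\eps}\Bigr)\le\eps\log\Bigl(\frac1r+e^{-\delta/\eps}\Bigr).
\end{align*}
This proves the first assertion. For the second, note that $\eps\log r(\delta)\ge\delta$ whenever $\delta\le\varphi(\eps)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{capacity}]
Put $N=m+1$. We first show that every family of $N$ pairs has a permutation without fixed points whose loss is at most $3\sum_{k=2}^Ns_k$.

As long as $k\ge2$ indices remain, they contain a cycle of mean loss at most $s_k$, by the definition of $s_k$. Remove such a cycle and repeat. Since $(s_k)$ is nonincreasing, the total loss of the removed cycles is at most $s_2+\sum_{k=2}^Ns_k$ if no index is left, and at most $\sum_{k=2}^Ns_k$ if one index $i$ is left. In the latter case, replace an arc $j\to j'$ of a cycle by $j\to i\to j'$. This adds $\Delta((x_j,y_{j'}),(x_i,y_i))\le2s_2$ to the loss, and the claim follows.

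Now draw $N$ independent pairs from an optimal coupling of $\mu$ and $\nu$. Let $\sigma$ be the first permutation without fixed points, in some fixed order, that has minimal loss. For Borel sets $A\subset X\times Y$, define
\[
\pi'(A)=\frac1N\sum_{i=1}^N\PP\bigl((x_i,y_{\sigma(i)})\in A\bigr).
\]
Since $\sigma$ is a permutation, $\pi'\in\Pi(\mu,\nu)$. Since it has no fixed point,
\[
\pi'(A)\le\frac1N\sum_{i\ne j}\PP\bigl((x_i,y_j)\in A\bigr)=m\,(\mu\otimes\nu)(A).
\]
Finally, $K(\mu,\nu)-\int b\,d\pi'$ is the expected loss of $\sigma$ divided by $N$. This proves the upper bound.

For the lower bound, let $2\le k\le m+1$ with $s_k>0$, and take an $s_k$-regular family of size $k$. Put $\mu_i=\nu_i=1/(2m)$ for $i<k$, and give the remaining mass to the index $k$. If $\pi\le m\,\mu\otimes\nu$, then $\pi_{ii}\le1/(4m)$ for $i<k$. Hence $\sum_{i\ne j}\pi_{ij}\ge(k-1)/(4m)\ge k/(8m)$, and~\eqref{basic} concludes the proof.
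\end{proof}

\section{Estimation of the Transport Value}\label{sec-stat}
\subsection{Statement of the Estimation Results}
Throughout this section we write
\[
M(n)=\max_{1\le k\le n}\sqrt k\,s_k,\qquad \ell=\log(16n).
\]

\begin{theorem}\label{stat}
For every continuous kernel and every $n\ge1$,
\begin{gather}
c\,\frac{M(n)}{\sqrt n}\le\Remp(n)\le C\,\ell^{3/2}\,\frac{M(n)}{\sqrt n},\label{emp}\\
e^{-C\sqrt{\ell\log\ell}}\;\frac{M(n)}{\sqrt n}\le R(n)\le\Remp(n).\label{minimax}
\end{gather}
\end{theorem}

The bounds are tighter when $(s_k)$ decays like a power.

\begin{theorem}\label{power}
Assume that $s_k\asymp k^{-1/d}$, with $0<d<\infty$. If $d<2$, then $R(n)\asymp\Remp(n)\asymp n^{-1/2}$. If $d>2$, then
\[
\Remp(n)\asymp n^{-1/d}\qquad\text{and}\qquad R(n)\ge c\,\ell^{-C}n^{-1/d}.
\]
Here the constants depend on $b$.
\end{theorem}

\begin{remark}
We do not know whether the factor $e^{-C\sqrt{\ell\log\ell}}$ in~\eqref{minimax} can always be replaced by a power of $\ell$. Nor have we optimised the power of $\ell$ in Theorem~\ref{power}. For the special costs treated in~\cite{NWR22,MNW24}, the logarithmic factors obtained there are better.
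\end{remark}

In the proofs we assume that $s_1>0$, since otherwise all the quantities vanish.

\subsection{Proof of the Upper Bounds}
A class $\mathcal A$ of real functions \emph{$t$-shatters} the points $x_1,\dots,x_k$ if there are levels $h_1,\dots,h_k$ with the following property: for every $S\subset\{1,\dots,k\}$, some $g\in\mathcal A$ satisfies $g(x_i)\ge h_i+t$ for $i\in S$ and $g(x_i)\le h_i$ for $i\notin S$. Let $\vc(\mathcal A,t)$ be the largest size of a $t$-shattered set. Let $\cG$ be the image of $B$.

\begin{lemma}\label{shatter}
We have $\vc(\cG,t)=r(t)$ for all $t>0$.
\end{lemma}
\begin{proof}
Suppose that $x_1,\dots,x_k$ are $t$-shattered, and let $g_j=Bf_j$ correspond to $S=\{j\}$. Choose $y_j$ attaining the maximum in $Bf_j(x_j)$, and put $v_j=f_j(y_j)$ and $u_i=h_i+t$. Then $b(x_j,y_j)-v_j=g_j(x_j)\ge u_j$, while $b(x_i,y_j)-v_j\le g_j(x_i)\le u_i-t$ for $i\ne j$. So the family is $t$-regular.

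Conversely, given a $t$-regular family, take the levels $u_i-t$ and the functions $\max_{j\in S}(b(\cdot,y_j)-v_j)$. For $S=\emptyset$, take the image of a large constant.
\end{proof}

We use three known results. Let $\mathcal A$ be a class of functions bounded by $1$, and let $N(t)$ be its covering number at radius $t\in(0,1)$ in $L^2$ of any probability measure. By~\cite[Theorem 1]{MV03},
\begin{equation}\label{mv}
\log N(t)\le C\vc(\mathcal A,ct)\log(2/t).
\end{equation}
By~\cite[Theorem 1.3]{RV06}, if $\vc(\mathcal A,t)\le At^{-d}$ for all $t>0$, then
\begin{equation}\label{rv}
\log N(t)\le C(A,d)\,t^{-d}.
\end{equation}
Finally, let $\epsilon_1,\dots,\epsilon_j$ be independent uniform signs, and let $N(t)$ refer to the empirical measure of $x_1,\dots,x_j$. Dudley's entropy bound states that, for $0<\alpha\le1$,
\begin{equation}\label{dudley}
\E\sup_{g\in\mathcal A}\Bigl|\sum_{i=1}^j\epsilon_ig(x_i)\Bigr|\le C\Bigl(\alpha j+\sqrt j\int_\alpha^1\sqrt{\log(2N(t))}\,dt\Bigr).
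\end{equation}
We refer to~\cite{LT91} for chaining, symmetrisation and the contraction principle.

Fix $x_0\in X$ and let $\cG_0=\{g\in\cG: g(x_0)=0\}$. These functions are bounded by $s_1$, and each element of $\cG$ differs from one of them by a constant. Put
\[
W(j)=\sup_{x_1,\dots,x_j\in X}\E\sup_{g\in\cG_0}\Bigl|\sum_{i=1}^j\epsilon_ig(x_i)\Bigr| .
\]

\begin{lemma}\label{width}
We have $W(j)\le C\sqrt j\,M(j)\,(\log 2j)^{3/2}$ for all $j\geq 1$.
\end{lemma}
\begin{proof}
By scaling, assume that $s_1=1$. Restrict $\cG_0$ to $j$ given points, and let $t\le1$. By Lemma~\ref{shatter}, a $t$-shattered set has size at most $k=\min(j,r(t))$. By~\eqref{inverse} we have $s_k\ge t$, so $k\le M(j)^2/t^2$. Insert this in~\eqref{mv}, and apply~\eqref{dudley} with $\alpha=j^{-1/2}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{stat} and~\ref{power}]
By Kantorovich duality~\cite{Vil03}, $K(\mu,\nu)$ is the infimum of $\int Bf\,d\mu+\int f\,d\nu$ over $f\in C(Y)$. Hence
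\begin{equation}\label{lip}
|K(\mu,\nu)-K(\mu',\nu)|\le\sup_{g\in\cG_0}\Bigl|\int g\,d(\mu-\mu')\Bigr|
\end{equation}
for all $\mu,\mu',\nu$. For $\mu'=\hat\mu_n$, symmetrisation bounds the expectation of the right-hand side by $2W(n)/n$. The transposed kernel has the same sequence $(s_k)$, so the second marginal is treated in the same way. Lemma~\ref{width} now gives the upper bound in~\eqref{emp}.

If $s_k\asymp k^{-1/d}$, then $\vc(\cG_0,t)\le At^{-d}$ for some $A$ and all $t>0$. Use~\eqref{rv} in place of~\eqref{mv}, with $\alpha\to0$ if $d<2$ and $\alpha=n^{-1/d}$ if $d>2$. This bounds $W(n)/n$ by a multiple of $n^{-1/2}$ and of $n^{-1/d}$, respectively.
\end{proof}

\subsection{Proof of the Lower Bounds}
We start with
\begin{equation}\label{twopoint}
R(n)\ge c\,s_1/\sqrt n .
\end{equation}
After exchanging $X$ and $Y$ if necessary, there are $x,x',y$ such that $|b(x,y)-b(x',y)|\ge s_1/2$. Take $\nu$ concentrated at $y$ and $\mu$ carried by $\{x,x'\}$. Estimating $K(\mu,\nu)$ then amounts to estimating a Bernoulli parameter, for which the minimax risk is of order $n^{-1/2}$.

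\begin{proof}[Proof of the lower bound in~\eqref{emp}]
By~\eqref{twopoint}, it suffices to consider $2\le k\le n$ with $s_k>0$. Take $\mu$ and $\nu$ uniform on an $s_k$-regular family of size $k$. Every coupling of $\hat\mu_n$ and $\hat\nu_n$ puts mass at least $\frac12\sum_i|\hat\mu_n(x_i)-\hat\nu_n(y_i)|$ off the diagonal. By~\eqref{basic} and Jensen's inequality,
\[
K(\mu,\nu)-\E K(\hat\mu_n,\hat\nu_n)\ge\frac{s_k}2\sum_i\E\Bigl|\hat\mu_n(x_i)-\frac1k\Bigr|=\frac{k\,s_k}{2n}\,\E|Z|,
\]
where $Z$ is a centred binomial variable with parameters $n$ and $1/k$. Its variance $V$ is at least $n/(2k)\ge1/2$, so $\E Z^4\le3V^2+V\le5V^2$. H\"older's inequality gives $\E|Z|\ge\sqrt{V/5}$. Hence $\Remp(n)\ge c\,s_k\sqrt{k/n}$.
\end{proof}

For general estimators, we perturb the uniform measure on a regular family in two ways that the samples cannot distinguish. One perturbation moves a little mass at many points, and lowers $K$ by~\eqref{basic}. The other moves mass at few points, and has a small effect by Lemma~\ref{width}.

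\begin{lemma}\label{priors}
Let $D\ge1$ be an integer, let $0<\rho\le1/2$, and put $a=\sqrt{\rho/2}\,/D$. There are symmetric probability measures $P_0$ and $P_1$ on $[-1,1]$, with the same moments up to order $2D+1$, such that
\[
P_0(\xi\ne0)\le\rho,\qquad P_1(|\xi|=a)=1/2 .
\]
\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_D$ be the Lagrange polynomials of the nodes $t_i=(i/D)^2$. Since $0<a^2<t_1$,
\[
|\lambda_i(a^2)|\le|\lambda_i(0)|=\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}\le2 .
\]
Put $w_i=a^2\lambda_i(a^2)/(2t_i)$. Then $\sum_i|w_i|\le a^2D^2\sum_ii^{-2}\le\rho$. Interpolating the polynomial $t^{p-1}$ gives
\[
\tfrac12a^{2p}=\sum_iw_i\,t_i^{\,p}\qquad(1\le p\le D).
\]
Under $P_0$, let $|\xi|=i/D$ with probability $\max(w_i,0)$. Under $P_1$, let $|\xi|=a$ with probability $1/2$, and $|\xi|=i/D$ with probability $\max(-w_i,0)$. In both cases put the remaining mass at $0$ and choose the sign uniformly. The even moments agree up to order $2D$, and the odd moments vanish.
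\end{proof}

\begin{proposition}\label{twoscale}
There is an absolute constant $C_0\ge 1$ such that, if $1\le j\le k\le n$ and
\begin{equation}\label{gap}
\sqrt k\,s_k\ge C_0\,\ell^{5/2}M(j),
\end{equation}
then $R(n)\ge c\,\ell^{-1}s_k\sqrt{j/n}$.
\end{proposition}
\begin{proof}
Since $M(j)\ge s_1>0$ and $M(j)\ge\sqrt j\,s_k$, condition~\eqref{gap} implies $s_k>0$ and $k\ge C_0^2j$. Put
\[
m=\lfloor k/2\rfloor,\qquad D=\lceil\ell\rceil,\qquad \theta=\sqrt{m/n}.
\]
Apply Lemma~\ref{priors} with $\rho=j/m$, which is at most $1/2$ when $C_0$ is large. Take an $s_k$-regular family of size $2m$, and let $\nu$ be uniform on the $y_i$. For $\xi\in[-1,1]^m$, define the probability measure $\mu_\xi$ by
\[
\mu_\xi(x_{2l-1})=\frac{1+\theta\xi_l}{2m},\qquad\mu_\xi(x_{2l})=\frac{1-\theta\xi_l}{2m}.
\]
We compare the two priors under which the $\xi_l$ are independent with law $P_0$, or with law $P_1$. The samples of $\nu$ carry no information on $\xi$.

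\emph{Step 1: the two laws of the samples are close.}
A sample of $\mu_\xi$ consists of a uniform label $l\in\{1,\dots,m\}$ and a sign of mean $\theta\xi_l$. Condition on the labels, and let $N_l$ be the number of samples with label $l$. Under either prior, the sign vectors of different labels are independent. Under $P_i$, the sign vector $\sigma$ of label $l$ has density
\[
\sum_{S\subset\{1,\dots,N_l\}}\theta^{|S|}\Bigl(\int\xi^{|S|}\,dP_i\Bigr)\prod_{h\in S}\sigma_h
\]
with respect to the uniform measure. By Parseval's identity, the squared $L^2$ distance between the two densities is at most $\sum_{p\ge2D+2}\binom{N_l}p\theta^{2p}$. Moreover,
\[
\E\binom{N_l}p\theta^{2p}=\binom np\frac{\theta^{2p}}{m^p}\le\frac1{p!}.
\]
Summing over the labels, the total variation distance between the two laws of the samples is at most $\frac m2\bigl(2/(2D+2)!\bigr)^{1/2}$. As $D\ge3$, we have $(2D+2)!\ge e^{2D+2}\ge(16n)^2$. So this distance is less than $1/10$.

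\emph{Step 2: the two values of $K$ are separated.}
Put
\[
F(\xi)=\frac{2m}\theta\bigl(K(\mu_\xi,\nu)-K(\mu_0,\nu)\bigr),\qquad
T=\frac{s_k\,am}4=\frac{s_k\sqrt{jm}}{4\sqrt2\,D}.
\]
By~\eqref{gap},
\begin{equation}\label{Tlarge}
T\ge c\,C_0\,\ell^{3/2}\sqrt j\,M(j).
\end{equation}
Every coupling of $\mu_\xi$ and $\nu$ puts mass at least $\frac\theta{2m}\sum_l|\xi_l|$ off the diagonal. So~\eqref{basic} gives
\[
F(\xi)\le\sum_l\xi_l(u_{2l-1}-u_{2l})-s_k\sum_l|\xi_l| .
\]
Under $P_1$, Chebyshev's inequality shows that $s_k\sum_l|\xi_l|\ge T$ with probability at least $1-4/m$. The second moment of $P_1$ equals that of $P_0$, hence is at most $j/m$. By~\eqref{cross}, the first sum has second moment at most $js_1^2\le jM(j)^2$. For $C_0$ large, it follows from~\eqref{Tlarge} that $F\le-3T/4$ with probability at least $4/5$ under $P_1$.

Under $P_0$, we use~\eqref{lip}:
\[
|F(\xi)|\le\sup_{g\in\cG_0}\Bigl|\sum_l\xi_l\bigl(g(x_{2l-1})-g(x_{2l})\bigr)\Bigr| .
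\]
Let $J$ be the number of nonzero $\xi_l$. By the contraction principle, the expectation of the right-hand side, given $|\xi_1|,\dots,|\xi_m|$, is at most $2W(J)$, where $W(0)=0$. Since $\E J\le j$, we have $J\le10j$ with probability at least $9/10$. Also $M(10j)\le\sqrt{10}\,M(j)$, because $(s_i)$ is nonincreasing. On the event $J\le10j$, Lemma~\ref{width} thus gives $W(J)\le C\ell^{3/2}\sqrt j\,M(j)$. For $C_0$ large, Markov's inequality and~\eqref{Tlarge} show that $F\ge-T/4$ with probability at least $4/5$ under $P_0$.

\emph{Step 3: conclusion.}
Suppose that an estimator $\hat F$ of $F$ has expected error at most $e$ for every $\xi$. Choose $P_1$ when $\hat F\le-T/2$, and $P_0$ otherwise. By Step 2, each of the two error probabilities of this test is at most $1/5+4e/T$. By Step 1, their sum is at least $9/10$. Hence $e\ge T/16$, and
\[
R(n)\ge\frac{\theta T}{32m}=\frac{s_k}{128\sqrt2\,D}\sqrt{\frac jn}.\qedhere
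\]
\end{proof}

\begin{proof}[Proof of the lower bound in~\eqref{minimax}]
We must find two scales satisfying~\eqref{gap}. Put
\[
\eta=\sqrt{(\log\ell)/\ell},\qquad\Lambda=(C_0\ell^{5/2})^{1/\eta},
\]
and let $k$ maximise $i^{1/2-\eta}s_i$ over $1\le i\le n$. Then
\begin{equation}\label{choice}
M(j)\le(j/k)^\eta\sqrt k\,s_k\qquad(1\le j\le n).
\end{equation}
In particular, $\sqrt k\,s_k\ge n^{-\eta}M(n)$.

If $k\ge\Lambda$, take $j=\lfloor k/\Lambda\rfloor\ge k/(2\Lambda)$. Then~\eqref{choice} implies~\eqref{gap}, and Proposition~\ref{twoscale} applies. If $k<\Lambda$, use~\eqref{twopoint} and $s_1\ge s_k$. In both cases,
\[
R(n)\ge\frac{c\,\sqrt k\,s_k}{\ell\sqrt{\Lambda n}}\ge\frac c{\ell\,n^\eta\sqrt\Lambda}\,\frac{M(n)}{\sqrt n}.
\]
The logarithm of $\ell\,n^\eta\sqrt\Lambda$ is at most $C\sqrt{\ell\log\ell}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{power}]
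For $d<2$, use~\eqref{twopoint}. For $d>2$, we have $M(j)\asymp j^{1/2-1/d}$, and~\eqref{emp} gives the lower bound on $\Remp$. For large $n$, condition~\eqref{gap} holds with $k=n$ and $j=\lfloor c\,n\,\ell^{-5d/(d-2)}\rfloor$, where $c$ is small and depends on $b$. Proposition~\ref{twoscale} gives the lower bound on $R$. Bounded values of $n$ are covered by~\eqref{twopoint}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{sec-mainproof}
The upper bound of Theorem~\ref{entropic}, with $\delta=\eps$, shows that the first upper limit is at most $d$. If $0<p<d$, there are arbitrarily small $\delta$ with $r(\delta)\ge\delta^{-p}$. For such a $\delta$, put $\eps=\delta/(p\log(1/\delta))$. The lower bound of Theorem~\ref{entropic} gives
\[
G(\eps)\ge p\,\eps\log(1/\delta)-\eps\log2 .
\]
Since $\log(1/\delta)\sim\log(1/\eps)$, the first identity follows.

By~\eqref{inverse}, $s_k\le k^{-1/p}$ for all large $k$ if $p>d$, and $s_k\ge k^{-1/p}$ for infinitely many $k$ if $0<p<d$. The hypothesis on $b$ means that $s_2>0$. Hence, for $\gamma\in\{1/2,1\}$,
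\[
\limsup_{n\to\infty}\frac{\log\max_{2\le k\le n}k^\gamma s_k}{\log n}=\max(0,\gamma-1/d).
\]
The other identities now follow from Theorems~\ref{capacity} and~\ref{stat}.\qed

\section{Some Examples of Kernels}\label{sec-ex}
In this section, constants may depend on the kernel.

\subsection{Distance Kernels}\label{sec-dist}
Let $X=Y$ have distance $\varrho$, and let $b=-\varrho^p$ with $0<p\le1$. Then $r(\delta)$ is exactly the largest size of a $\delta^{1/p}$-separated subset of $X$. Indeed, such a subset gives a $\delta$-regular family with $y_i=x_i$ and $u=v=0$. The converse follows from~\eqref{cross}, because $\Delta(z,\bar z)\le2\varrho(x,\bar x)^p$. Thus $d$ is the upper box dimension of $X$ divided by $p$.

For other kernels, covering numbers can be very far from the truth.

\begin{example}
Let $X=Y$ have $N$ points, and let $b(x,y)$ be $1$ if $x=y$ and $0$ otherwise. Then $r(1)=N$. The rows of $-b$ have the same covering numbers as those of $b$, but for $-b$ we have $r(\delta)\le3$ for all $\delta$. To see this, consider a regular family for $-b$ with at least two pairs. By~\eqref{cross}, we have $x_i\ne y_i$ for all $i$, and for $j\ne i$ either $x_i=y_j$ or $x_j=y_i$. For a given $i$, this leaves at most two values of $j$.
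\end{example}

\subsection{Smooth Kernels of Constant Rank}
Let $X\subset\R^p$ and $Y\subset\R^q$ be compact. We write $b_{xy}$ for the $p\times q$ matrix of mixed second derivatives.

\begin{theorem}\label{smooth}
Assume that $b$ is $C^\infty$ near $X\times Y$, and that $b_{xy}$ has constant rank $\kappa\ge1$ there. Then $r(\delta)\le C\delta^{-\kappa/2}$ for $\delta\le1$. If $X$ and $Y$ have nonempty interiors, then $r(\delta)\asymp\delta^{-\kappa/2}$ for $\delta\le 1$, so that $s_k\asymp k^{-2/\kappa}$ and $d=\kappa/2$.
\end{theorem}

\begin{corollary}\label{smoothcor}
Under all the assumptions of Theorem~\ref{smooth}, for small $\eps$,
\[
-C\eps\log\log(1/\eps)\le G(\eps)-\frac\kappa2\,\eps\log(1/\eps)\le C\eps .
\]
If $\kappa\ge3$, then $L(m)\asymp m^{-2/\kappa}$. If $\kappa\le3$, then $R(n)\asymp\Remp(n)\asymp n^{-1/2}$. If $\kappa\ge5$, then $\Remp(n)\asymp n^{-2/\kappa}$, and this is the minimax rate up to a power of $\log n$.
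\end{corollary}
\begin{proof}
Apply Theorem~\ref{entropic} with $\delta=\frac\kappa2\eps\log(1/\eps)$ and with $\delta=\eps$. Then apply Theorems~\ref{capacity} and~\ref{power}.
\end{proof}

For general marginals on $X$ and $Y$, the earlier upper bounds involve the dimensions $p$ and $q$ instead of $\kappa$. Our upper bound on $G$ holds for all marginals, and its leading term matches the lower bound proved in~\cite{NP} for marginals with bounded densities.

The upper bound in Theorem~\ref{smooth} is the case $Z=X\times Y$ of the next lemma. Its proof applies Minty's change of variables, used for transport plans by McCann, Pass and Warren~\cite{MPW12}, in the leaf space of the kernel of $b_{xy}$.

\begin{lemma}\label{leaves}
Let $b$ be $C^\infty$, with $b_{xy}$ of constant rank $\kappa$, near a compact set $Z\subset\R^p\times\R^q$. For $\delta\le1$, every $\delta$-regular family contained in $Z$ has at most $C\delta^{-\kappa/2}$ elements.
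\end{lemma}
\begin{proof}
By compactness, it suffices to count the elements in a fixed small neighbourhood of a point of $Z$, which we take as the origin. Split the coordinates as $x=(x',x'')$ and $y=(y',y'')$, with $x',y'\in\R^\kappa$, so that $b_{x'y'}$ is invertible. After a linear change of $y'$, we have $b_{x'y'}(0)=I$.

The $2$-form
\[
\omega=\sum_{i,j}b_{x_iy_j}\,dx_i\wedge dy_j=-d\Bigl(\sum_ib_{x_i}dx_i\Bigr)
\]
is closed and has constant rank, so its kernel is integrable. This kernel consists of the vectors $(\dot x,\dot y)$ such that $\dot x^{\mathsf T}b_{xy}=0$ and $b_{xy}\dot y=0$. The first condition determines $\dot x'$ linearly from $\dot x''$, and the second determines $\dot y'$ linearly from $\dot y''$. The local leaves are therefore graphs over a product of small balls in $(x'',y'')$. On each of them, $x'$ depends only on $x''$, and $y'$ only on $y''$. Hence each local leaf is a product $L_X\times L_Y$ of connected manifolds. Label it by the value $\zeta=(\zeta^1,\zeta^2)\in\R^\kappa\times\R^\kappa$ of $(x',y')$ at $x''=0$, $y''=0$. Then $(\zeta,x'',y'')$ is a smooth system of local coordinates.

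On $L_X\times L_Y$, the full gradient $D_yb(x,y)$ does not depend on $x\in L_X$, and $D_xb(x,y)$ does not depend on $y\in L_Y$. Let $z$ and $\bar z$ lie on the same leaf. Then $b(x,\cdot)-b(\bar x,\cdot)$ is constant on $L_Y$, so $\Delta(z,\bar z)=0$. Moreover,
\[
D_z\Delta(z,\bar z)=\bigl(D_xb(x,y)-D_xb(x,\bar y),\ D_yb(x,y)-D_yb(\bar x,y)\bigr)=0 .
\]
Thus $\Delta$ and its gradient in $\zeta$ vanish whenever $\zeta=\bar\zeta$, for all values of the other coordinates. At $z=\bar z=0$, the Hessian of $\Delta$ in $\zeta$ is that of $\zeta^1\cdot\zeta^2$. Write $\zeta-\bar\zeta=(h^1,h^2)$. In a small neighbourhood of the origin, Taylor's formula in $\zeta$ gives
\[
\Delta(z,\bar z)\le h^1\cdot h^2+\tfrac14\bigl(|h^1|^2+|h^2|^2\bigr)\le\tfrac12|h^1+h^2|^2 .
\]
By~\eqref{cross}, the values of $\zeta^1+\zeta^2$ on a $\delta$-regular family are $2\sqrt\delta$-separated. They lie in a bounded subset of $\R^\kappa$, which proves the lemma.
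\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{smooth}]
Take interior points $x_0$ and $y_0$. Freezing the coordinates $x''$ and $y''$, we may assume that $p=q=\kappa$. Put $g(x)=b(x,y_0)+|x-x_0|^2$. By the implicit function theorem, there is a smooth map $\Phi$ near $x_0$ with $\Phi(x_0)=y_0$ and $D_xb(x,\Phi(x))=Dg(x)$.

For $\bar x$ in a small ball about $x_0$, the function $g-b(\cdot,\Phi(\bar x))$ has a critical point at $\bar x$, and its Hessian is at least $I$ on that ball. Hence, for $x$ in the ball,
\[
b(x,\Phi(\bar x))-g(x)\le b(\bar x,\Phi(\bar x))-g(\bar x)-\tfrac12|x-\bar x|^2 .
\]
Choose at least $c\,\delta^{-\kappa/2}$ points $x_i$ in the ball that are $\sqrt{2\delta}$-separated. The pairs $(x_i,\Phi(x_i))$ satisfy~\eqref{regular} with $u_i=g(x_i)$ and $v_i=b(x_i,\Phi(x_i))-g(x_i)$.
\end{proof}

\begin{remark}
The same argument gives $d\ge\kappa/2$ as soon as $b_{xy}$ has rank $\kappa$ at one interior point. We do not know whether, for a $C^\infty$ kernel of non-constant rank on a product of balls, $d$ is always half the maximal rank.
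\end{remark}

\subsection{The Euclidean Distance}
Let $q\ge2$. Off the diagonal, the mixed Hessian of $|x-y|$ on $\R^q\times\R^q$ has rank $q-1$. Hence Monge's problem between two disjoint compact sets with nonempty interiors has $d=(q-1)/2$. For $q\ge6$, Corollary~\ref{smoothcor} gives $\Remp(n)\asymp n^{-2/(q-1)}$, whereas the bounds of~\cite{MNW24,HSM24} give $n^{-2/q}$.

When the two sets coincide, the sign of the kernel matters. By Section~\ref{sec-dist}, minimising the distance on a cube gives $d=q$. Maximising it gives $d=(q-1)/2$.

\begin{proposition}
If $X=Y=[0,1]^q$ and $b(x,y)=|x-y|$, then $r(\delta)\asymp\delta^{-(q-1)/2}$ for $\delta\le1$.
\end{proposition}
\begin{proof}
For the lower bound, apply Theorem~\ref{smooth} to two disjoint subcubes. For the upper bound, consider a $\delta$-regular family. By~\eqref{cross}, at most one of its pairs has length $|x_i-y_i|<\delta$.

Fix $\rho\ge\delta$, and consider the pairs with length in $[\rho,2\rho)$. Any two of them satisfy $|x_i-y_j|+|x_j-y_i|\le4\rho$, again by~\eqref{cross}. After a translation and a dilation by $1/\rho$, they form a $(\delta/\rho)$-regular family in the compact set
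\[
Z=\{(x,y):|x|\le6,\ |y|\le6,\ |x-y|\ge1\}.
\]
By Lemma~\ref{leaves}, there are at most $C(\rho/\delta)^{(q-1)/2}$ of them. Summing over the values $\rho=2^i\delta\le\sqrt q$, $i\ge 0$, completes the proof.
\end{proof}

\begin{thebibliography}{AGQS23}

\bibitem[AGK05]{AGK05}
M.~Akian, S.~Gaubert, and V.~Kolokoltsov, \emph{Set coverings and invertibility of functional Galois connections}, Contemp. Math. \textbf{377} (2005), 19--51.

\bibitem[AGK09]{AGK09}
M.~Akian, S.~Gaubert, and V.~Kolokoltsov, \emph{The optimal assignment problem for a countable state space}, Contemp. Math. \textbf{495} (2009); arXiv:0812.4866.

\bibitem[AGQS23]{AGQS23}
M.~Akian, S.~Gaubert, Y.~Qi, and O.~Saadi, \emph{Tropical linear regression and mean payoff games: or, how to measure the distance to equilibria}, SIAM J. Discrete Math. \textbf{37} (2023).

\bibitem[BH85]{BH85}
P.~Butkovi\v{c} and F.~Hevery, \emph{A condition for the strong regularity of matrices in the minimax algebra}, Discrete Appl. Math. \textbf{11} (1985), 209--222.

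\bibitem[CPT23]{CPT23}
G.~Carlier, P.~Pegon, and L.~Tamanini, \emph{Convergence rate of general entropic optimal transport costs}, Calc. Var. Partial Differential Equations \textbf{62} (2023).

\bibitem[CRL$^+$20]{CRL20}
L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard, and G.~Peyr\'e, \emph{Faster Wasserstein distance estimation with the Sinkhorn divergence}, Advances in Neural Information Processing Systems \textbf{33} (2020).

\bibitem[DSS05]{DSS05}
M.~Develin, F.~Santos, and B.~Sturmfels, \emph{On the rank of a tropical matrix}, Combinatorial and Computational Geometry, MSRI Publ., vol.~52, 2005, pp.~213--242.

\bibitem[Dud69]{Dud69}
R.~M. Dudley, \emph{The speed of mean Glivenko--Cantelli convergence}, Ann. Math. Statist. \textbf{40} (1969), 40--50.

\bibitem[EN24]{EN24}
S.~Eckstein and M.~Nutz, \emph{Convergence rates for regularized optimal transport via quantization}, Math. Oper. Res. \textbf{49} (2024).

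\bibitem[GCB$^+$19]{GCB19}
A.~Genevay, L.~Chizat, F.~Bach, M.~Cuturi, and G.~Peyr\'e, \emph{Sample complexity of Sinkhorn divergences}, Proceedings of AISTATS, 2019.

\bibitem[HLW94]{HLW94}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth, \emph{Predicting $\{0,1\}$-functions on randomly drawn points}, Inform. and Comput. \textbf{115} (1994), 248--292.

\bibitem[HSM24]{HSM24}
S.~Hundrieser, T.~Staudt, and A.~Munk, \emph{Empirical optimal transport between different measures adapts to lower complexity}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{60} (2024).

\bibitem[HSW90]{HSW90}
D.~Helmbold, R.~Sloan, and M.~K. Warmuth, \emph{Learning nested differences of intersection-closed concept classes}, Machine Learning \textbf{5} (1990), 165--196.

\bibitem[KM15]{KM15}
J.~Korman and R.~J. McCann, \emph{Optimal transportation with capacity constraints}, Trans. Amer. Math. Soc. \textbf{367} (2015), 1501--1521.

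\bibitem[LNS99]{LNS99}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny, \emph{On estimation of the $L_r$ norm of a regression function}, Probab. Theory Related Fields \textbf{113} (1999), 221--253.

\bibitem[LT91]{LT91}
M.~Ledoux and M.~Talagrand, \emph{Probability in Banach spaces}, Springer, 1991.

\bibitem[MNW24]{MNW24}
T.~Manole and J.~Niles-Weed, \emph{Sharp convergence rates for empirical optimal transport with smooth costs}, Ann. Appl. Probab. \textbf{34} (2024).

\bibitem[MPW12]{MPW12}
R.~J. McCann, B.~Pass, and M.~Warren, \emph{Rectifiability of optimal transportation plans}, Canad. J. Math. \textbf{64} (2012), 924--934.

\bibitem[MV03]{MV03}
S.~Mendelson and R.~Vershynin, \emph{Entropy and the combinatorial dimension}, Invent. Math. \textbf{152} (2003), 37--55.

\bibitem[NP24]{NP}
L.~Nenna and P.~Pegon, \emph{Convergence rate of entropy-regularized multi-marginal optimal transport costs}, Canad. J. Math., published online 2024.

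\bibitem[Nut21]{Nut21}
M.~Nutz, \emph{Introduction to entropic optimal transport}, Lecture notes, Columbia University, 2021.

\bibitem[NWR22]{NWR22}
J.~Niles-Weed and P.~Rigollet, \emph{Estimation of Wasserstein distances in the spiked transport model}, Bernoulli \textbf{28} (2022), 2663--2688.

\bibitem[RV06]{RV06}
M.~Rudelson and R.~Vershynin, \emph{Combinatorics of random processes and sections of convex bodies}, Ann. of Math. \textbf{164} (2006), 603--648.

\bibitem[Ser07]{Ser07}
S.~Sergeev, \emph{Max-plus definite matrix closures and their eigenspaces}, Linear Algebra Appl. \textbf{421} (2007), 182--201.

\bibitem[Vil03]{Vil03}
C.~Villani, \emph{Topics in optimal transportation}, Graduate Studies in Mathematics, vol.~58, American Mathematical Society, 2003.

\bibitem[Vor67]{Vor67}
N.~N. Vorobyev, \emph{Extremal algebra of positive matrices} (in Russian), Elektron. Informationsverarbeitung und Kybernetik \textbf{3} (1967), 39--71.

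\bibitem[Zim76]{Zim76}
K.~Zimmermann, \emph{Extrem\'aln\'{\i} algebra} (in Czech), Ekonomick\'y \'ustav \v{C}SAV, Praha, 1976.

\end{thebibliography}
\end{document}
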